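\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\vv}{\mathbf v}\newcommand{\ww}{\mathbf w}\newcommand{\nn}{\mathbf n}
\newcommand{\BB}{\mathbf B}\newcommand{\HH}{\mathbf H}\newcommand{\FF}{\mathbf F}
\newcommand{\UU}{\mathbf U}\newcommand{\Oh}{\widehat\Omega}
\newcommand{\cR}{\mathcal R}\newcommand{\cN}{\mathcal N}\newcommand{\cE}{\mathcal E}
\newcommand{\Uad}{\mathcal U_{ad}}\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The critical-depth threshold for controlling eutrophication with one recirculation pump of unlimited capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The critical-depth threshold for water recirculation}
\institute{}
\maketitle

\begin{abstract}
We ask when water recirculation can suppress an algal bloom. We use a mass-conserving variant of the model of Fern\'andez, Mart\'inez and Alvarez-V\'azquez, in which a buoyant Smagorinsky or Navier--Stokes flow carries five reacting species in a smooth domain of dimension two or three with no-slip walls. The only control is the nonnegative flow rate of one pump, on which no upper bound is imposed. We prove that every such pump can homogenize the reservoir as fast as desired. When nitrogen is conserved and algal growth does not depend on temperature, we deduce that the infimum of the growth exponent of the algae is $\min\{\cR,0\}$, where $\cR$ is Sverdrup's mean net growth rate. The bloom can then be eradicated if $\cR<0$, and it survives every control if $\cR>0$. Without these two hypotheses we obtain upper and lower bounds. Finally, we construct a planar reservoir where a periodic control eradicates the bloom, although the steady flows of all constant rates sustain it.
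\end{abstract}

\section{Introduction: The environmental problem}

Algae grow in the lit upper part of a lake and decline in the dark water below. Sverdrup \cite{Sv} observed that a perfectly mixed water column supports a bloom only if the mean net growth rate is positive, that is, if the column is shallower than a critical depth. Poorly mixed water can support a bloom even when this mean is negative \cite{HOW}. This is one reason why reservoirs are mixed artificially \cite{VIBH}. Threshold theorems exist for well-mixed models (see, for instance, \cite{Ne}), but they do not say whether a pump can produce such mixing, or whether it could do better.

Fern\'andez, Mart\'inez and Alvarez-V\'azquez \cite{FMA} described recirculation by a system that couples the pumps, the flow, the temperature and the ecosystem; see also \cite{FAM}. They minimize the pumping effort under a constraint on dissolved oxygen. Their existence proof presupposes that some control satisfies the constraint, and their computations save about ten percent with respect to constant pumping. Two basic questions remain. What can a pump achieve at all? Is it ever essential to vary its rate?

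The obstacle is the formation of eddies that do not pass through the pump. Strong advection does not remove them \cite{BHN}, and blooms that resist very strong cellular flows have been observed numerically \cite{TCMB}. The criteria for fast relaxation in \cite{CKRZ,KSZ} concern prescribed velocities. The closest control result is due to Koike, Nersesyan, Rissel and Tucsnak \cite{KNRT}, who obtain relaxation enhancing Euler flows on the two-dimensional torus by forcing four Fourier modes. They leave open the case of controls that are both localized and finite-dimensional. The recent global controllability theorems with no-slip walls \cite{HLZ,LLWZ} use controls of arbitrary spatial shape. A pump offers one function of time, with a fixed sign and a fixed profile.

We answer both questions for a variant of the model of \cite{FMA} with one pump of unlimited capacity, whose pipe is a stirred chamber of fixed volume. The key is to accelerate the pump. If the rate grows like $1/(t_0-t)$ with a small enough coefficient, every weak solution stays relatively close to the potential flow while an arbitrarily large volume is pumped. The potential flow has no eddies. Flushing by potential flows goes back to Coron's return method \cite{Co}, and our estimate is in the spirit of the cubic bound on layer separation in \cite{VY}. The converse, that no stirring does better than perfect mixing, uses the logarithmic multipliers that Birch, Tsang and Young \cite{BTY} applied to the Fisher equation.

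Section~2 formulates the problem, and Section~3 gives estimates that do not depend on the control. Section~4 proves homogenization and applies it to the oxygen constraint. Section~5 contains the main result, Theorem~\ref{th:main}: for conserved nitrogen and temperature-independent growth, Sverdrup's criterion is the exact threshold for eradication. Section~6 gives a planar example in which steady pumping fails at every rate.

\section{Mathematical formulation of the control problem}

\subsection{The physical domain and the control variable}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected $C^\infty$ domain with outward normal $\nn$. The pump is described by any profile
\[
q=q^+-q^-\in C^\infty(\partial\Omega),\qquad \int_{\partial\Omega}q^+=\int_{\partial\Omega}q^-=1 .
\]
The collector is $\{q>0\}$, the injector is $\{q<0\}$, and the rest of the boundary is a no-slip wall. The control is the flow rate $g$, taken in
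\[
\Uad=\{g:[0,\infty)\to[0,\infty)\ \text{locally Lipschitz},\ g(0)=0\}.
\]

\subsection{The hydrodynamic model}

With $e(\vv)=\frac12(\nabla\vv+\nabla\vv^t)$, the velocity solves
\begin{equation}\label{flow}
\left\{\begin{array}{l}
\partial_t\vv+(\vv\cdot\nabla)\vv-\operatorname{div}\Xi(\vv)+\nabla\pi=\FF,\qquad \nabla\cdot\vv=0\quad\text{in }\Omega,\\[2pt]
\vv=g(t)\,q\,\nn\quad\text{on }\partial\Omega,\qquad \vv(0)=\vv^0 .
\end{array}\right.
\end{equation}
Here $\Xi(\vv)=\mathcal J'(e(\vv))$ and $\mathcal J(e)=\nu|e|^2+\frac23\nu_{tur}|e|^3$, with $\nu>0$. We allow both the Smagorinsky model, $\nu_{tur}>0$, and the Navier--Stokes equations, $\nu_{tur}=0$.

\subsection{Transport through the recirculation loop}

The pipe is a stirred chamber of volume $V>0$, which may be arbitrarily small. We represent it by an extra point $*$, and equip $\Oh=\Omega\cup\{*\}$ with the measure $m=dx+V\delta_*$. A scalar $u$ on $\Oh$ has a chamber value $u_*$, an $m$-mean $\overline u$, and norms $\|u\|_p$ in $L^p(m)$. Norms of vector fields are taken over $\Omega$. Each scalar obeys
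\begin{equation}\label{tr}
\left\{\begin{array}{l}
\partial_tu+\vv\cdot\nabla u-\mu\Delta u=f\quad\text{in }\Omega,\\[2pt]
\mu\,\partial_\nn u=(g+\kappa)\,q^-(u_*-u)+b\quad\text{on }\partial\Omega,\\[2pt]
\displaystyle Vu_*'=\int_{\partial\Omega}(gq^++\kappa q^-)(u-u_*)+Vf_* ,
\end{array}\right.
\end{equation}
with its own diffusivity $\mu>0$, source $f$ and boundary flux $b$. The second line is the inlet condition of Danckwerts \cite{Da}. The constant $\kappa>0$ accounts for diffusive exchange through the injector.

\begin{remark}
In \cite{FMA} the injected value is instead an average of the collected values over a fixed time. That pipe holds a volume proportional to $g$, and there is no mass balance. A long-time threshold requires such a balance, and all our results refer to the law (\ref{tr}).
\end{remark}

\subsection{The thermal and eutrophication models}

The temperature $\theta$ takes values in an interval $I=[\theta_-,\theta_+]$ and produces the buoyancy force $\FF=\alpha^0(\theta-\theta_{ref})\mathbf a_g$. It solves (\ref{tr}) with $f=0$ and $b=E(x,t,\theta)$. The flux $E$ is bounded, measurable and uniformly Lipschitz in $\theta\in I$, with $E(x,t,\theta_-)\ge0\ge E(x,t,\theta_+)$. This covers the convective and radiative laws of \cite{FMA} with ambient temperatures in $I$.

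Nutrient $N$, phytoplankton $P$, zooplankton $Z$, detritus $D$ and oxygen $O$ solve (\ref{tr}) with $b=0$ and the sources
\begin{equation}\label{kin}
\begin{aligned}
A^N&=C_{nc}\big(K_rP+k(\theta)D-L\phi(N)P\big), & A^Z&=C_{fz}\gamma-K_{mz}Z,\\
A^P&=\big(L\phi(N)-K_r-K_{mf}\big)P-\gamma, & A^O&=-(C_{oc}/C_{nc})A^N,\\
A^D&=K_{mf}P+K_{mz}Z+C_{fd}\gamma-k(\theta)D,
\end{aligned}
\end{equation}
where $\phi(N)=N/(K_N+N)$ and $\gamma=K_zPZ/(K_F+P)$. We assume the following.
\begin{itemize}
\item The fractions $C_{fz},C_{fd}\ge0$ satisfy $C_{fz}+C_{fd}\le1$, and the other constants in (\ref{kin}) are positive. The kinetics of \cite{FMA} have $C_{fd}=0$.
\item The regeneration rate $k$ is positive and Lipschitz on $I$.
\item The light-limited growth rate $L(x,t,\theta)\ge0$, $x\in\Oh$, is bounded, measurable, periodic in $t$ and uniformly Lipschitz in $\theta\in I$.
\item The initial scalars are bounded, with $\theta^0\in I$, $N^0,Z^0,D^0\ge0$ and $\inf P^0>0$. The field $\vv^0$ lies in $L^2_\sigma$, the $L^2$ closure of the solenoidal test fields.
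\end{itemize}
We shall often write
\begin{equation}\label{r}
A^P=rP,\qquad r=L\phi(N)-K_r-K_{mf}-\frac{K_zZ}{K_F+P}.
\end{equation}

\subsection{The optimal control problem}

The growth exponent of a solution is $\lambda=\limsup_{t\to\infty}t^{-1}\log\overline P(t)$. Since solutions need not be unique, we let $J(g)$ be the supremum of $\lambda$ over the solutions with control $g$ and the given initial data. Our problem is to find
\[
(\mathcal P)\qquad \inf\{J(g):\ g\in\Uad\}.
\]
Let $L^+$ and $L^-$ be the maximum and the minimum of $L$ over $\theta\in I$, and let $\mathcal L^\pm$ be the average of $\overline{L^\pm}$ over one period. Sverdrup's rates at the nutrient level $n$ are
\begin{equation}\label{R}
\cR^\pm(n)=\phi(n)\,\mathcal L^\pm-K_r-K_{mf}.
\end{equation}
If $L$ does not depend on $\theta$, they coincide and we write $\cR(n)$.

\section{Mathematical analysis of the state equations}

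Put $p=3$ if $\nu_{tur}>0$ and $p=2$ otherwise. Let $X$ be the closure of the solenoidal test fields in $W^{1,p}(\Omega)^d$. A \emph{lifting} is a solenoidal field $\BB\in C^\infty(\overline\Omega)^d$ equal to $q\nn$ on $\partial\Omega$. The Stokes flow with this trace is an example.

\begin{definition}[Weak solutions]
A field $\vv$ solves (\ref{flow}) if $\ww=\vv-g\BB$ belongs to $C_w([0,\infty);L^2_\sigma)\cap L^p_{loc}([0,\infty);X)$, $\vv(0)=\vv^0$, the equation holds against solenoidal test fields, and
\begin{equation}\label{en}
\tfrac12\|\ww\|_2^2\Big|_s^t+\int_s^t\!\!\int_\Omega\Xi(\vv):e(\ww)\le\int_s^t\!\!\int_\Omega\big(\FF-g'\BB-g(\vv\cdot\nabla)\BB\big)\cdot\ww
\end{equation}
for $s=0$ and all $t>0$.

For bounded $f$ and $b$, a function $u$ solves (\ref{tr}) on a compact time interval if it is bounded, belongs to $L^2_tH^1_x\cap C_tL^2_x$, has a Lipschitz chamber value satisfying the last equation of (\ref{tr}), and obeys, for all $\eta\in H^1(\Omega)$,
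\begin{equation}\label{weak}
\frac d{dt}\int_\Omega u\eta+\int_\Omega(\mu\nabla u-u\vv)\cdot\nabla\eta+\int_{\partial\Omega}\big[gqu+(g+\kappa)q^-(u-u_*)-b\big]\eta=\int_\Omega f\eta .
\end{equation}
A solution of the state system consists of such a velocity and six such scalars, defined for all $t\ge0$, with $\theta\in I$ and $N,P,Z,D\ge0$.
\end{definition}

Inequality (\ref{en}) does not depend on the lifting. To pass from $\BB$ to $\widetilde\BB$, add the equation tested with $g(\BB-\widetilde\BB)$. If $p=3$, then $\partial_t\ww\in L^{3/2}_{loc}(X')$ and $\ww$ is an admissible test field, so (\ref{en}) is an equality for all $s<t$. In (\ref{weak}) we have $u\vv\in L^2_tL^2_x$. Hence $\partial_tu\in L^2_t(H^1)'$, and the usual chain rules apply.

The three lemmas of this section use only that $g\ge0$ and that $\vv\in L^2_tH^1_x$ is solenoidal with $\vv\cdot\nn=gq$. \emph{Their constants do not depend on $g$ or $\vv$.}

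\begin{lemma}\label{l:conv}
Let $u$ solve (\ref{tr}), and let $\Phi$ be convex with $\Phi'$ Lipschitz on an interval containing the values of $u$. Put $\Phi(y|z)=\Phi(y)-\Phi(z)-\Phi'(z)(y-z)\ge0$. Then
\begin{multline}\label{conv}
\frac d{dt}\int\Phi(u)\,dm+\mu\int_\Omega\Phi''(u)|\nabla u|^2+\int_{\partial\Omega}(gq^++\kappa q^-)\Phi(u|u_*)\\
+\int_{\partial\Omega}(g+\kappa)q^-\Phi(u_*|u)=\int f\Phi'(u)\,dm+\int_{\partial\Omega}b\,\Phi'(u).
\end{multline}
\end{lemma}

\begin{proof}
Take $\eta=\Phi'(u)$ in (\ref{weak}). The terms containing $u\vv$ and $gqu$ add up to $g\int_{\partial\Omega}q\Phi(u)=g\int_{\partial\Omega}q(\Phi(u)-\Phi(u_*))$. Add the chamber equation multiplied by $\Phi'(u_*)$, and collect the coefficients of $gq^+$, $gq^-$ and $\kappa q^-$. They are $\Phi(u|u_*)$, $\Phi(u_*|u)$ and the sum of the two. \qed
\end{proof}

We record three consequences. First, $\Phi(u)=u$ gives the mass balance $m(\Oh)\,\overline u'=\int f\,dm+\int_{\partial\Omega}b$. Thus the nitrogen stock
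\[
W=\overline N+C_{nc}(\overline P+\overline Z+\overline D)\quad\text{satisfies}\quad W'=-C_{nc}(1-C_{fz}-C_{fd})\overline\gamma\le0 .
\]
We denote its initial value by $W_0$ and its limit by $W_\infty$. In particular $\overline P$ is bounded and $\lambda\le0$. We say that \emph{nitrogen is conserved} if $C_{fz}+C_{fd}=1$ or $Z^0=0$. The latter condition forces $Z\equiv0$, so $W\equiv W_0$ in both cases.

Second, $\Phi(u)=u^2$ and the mass balance give
\begin{multline}\label{var}
\frac d{dt}\|u-\overline u\|_2^2+2\mu\|\nabla u\|_2^2+\int_{\partial\Omega}(g|q|+2\kappa q^-)(u-u_*)^2\\
=2\int f(u-\overline u)\,dm+2\int_{\partial\Omega}b(u-\overline u).
\end{multline}

Third, $\Phi(u)=(u-l)_+^2$ gives a maximum principle: the bound $u\le l$ is preserved if $f\le0$ and $b\le0$ wherever $u>l$. Lower bounds are treated in the same way. If $b=0$, we can apply this to $u-\int_0^t\|f\|_\infty$, and obtain
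\begin{equation}\label{max}
\sup u(t)\le\sup u(0)+\int_0^t\|f\|_\infty .
\end{equation}

For a solution of (\ref{tr}) on $[s,t]$, let $\cN(u;s,t)$ be the essential supremum of $\|u\|_\infty+\|f\|_\infty+\|b\|_\infty$ over that interval.

\begin{lemma}\label{l:dg}
For $\eps,\tau\in(0,1]$ there is a constant $C$, uniform for $\mu$ in compact subsets of $(0,\infty)$, such that
\[
\|u(t)\|_\infty\le\eps\,\cN(u;t-\tau,t)+C\sup_{[t-\tau,t]}\|u\|_1 .
\]
\end{lemma}

\begin{proof}
We use De Giorgi's iteration. Normalize $\cN=1$. By symmetry, it suffices to find $\eta>0$ such that $\sup\|u\|_1\le\eta$ implies $u(t)\le\eps$. Then $C=1/\eta$ works. We require $\eta\le V\eps/2$, so that $u_*\le\eps/2$.

Let $l\ge\eps/2$, and suppose that $|\{u>l\}|\le a$ at all times in $[s,t]$. The function $y=(u-l)_+\le1$ vanishes at $*$. By (\ref{conv}) and the trace inequality in $W^{1,1}$,
\[
\frac d{dt}\|y\|_2^2+2\mu\|\nabla y\|_2^2\le C\int_\Omega(y+|\nabla y|)\le\mu\|\nabla y\|_2^2+Ca .
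\]
We also have $\|y\|_2^2\le a$ and $\|y\|_2^2\le a^{2/3}\|y\|_6^2\le Ca^{2/3}\|y\|_{H^1}^2$. Therefore
\[
\frac d{dt}\|y\|_2^2\le-ca^{-2/3}\|y\|_2^2+Ca .
\]
On $[s+a^{1/3},t]$ this gives $\|y\|_2^2\le a\exp(-ca^{-1/3})+Ca^{5/3}\le Ca^{5/3}$. If $a$ is small, it follows that $|\{u>l+a^{1/6}\}|\le Ca^{4/3}\le a/2$ on this interval.

Start from $l=\eps/2$, $s=t-\tau$ and $a_0=2\eta/\eps$, and iterate with $a_j=2^{-j}a_0$. For small $\eta$ we have $\sum a_j^{1/3}\le\tau$ and $\sum a_j^{1/6}\le\eps/2$. Hence $|\{u(t)>\eps\}|=0$. \qed
\end{proof}

Let $\mathcal X(t)$ be the largest of the $L^\infty$ norms of $N,P,Z,D$ at time $t$. All five sources in (\ref{kin}) are bounded by $K\mathcal X$, for a constant $K$. By (\ref{max}) and Gronwall's lemma,
\begin{equation}\label{exp}
\mathcal X(t)\le\mathcal X(0)e^{Kt}.
\end{equation}
For large times a better bound holds.

\begin{lemma}\label{l:bd}
There is $M_1$, depending on the initial data only through $W_0$, such that every solution satisfies $N,P,Z,D,P/\overline P\le M_1$ for all large $t$. Moreover, $P$ has a positive lower bound on bounded time intervals.
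\end{lemma}

\begin{proof}
The $L^1$ norms of the four species are at most $CW_0$. Lemma~\ref{l:dg}, with $\tau=1$ and $\eps=1/(2+2K)$, gives $\mathcal X(t)\le\frac12\sup_{[t-1,t]}\mathcal X+C'$ for $t\ge1$. The finite numbers $\mathcal X_j=\sup_{[j,j+1]}\mathcal X$ thus satisfy $(\mathcal X_j-2C')_+\le\frac12(\mathcal X_{j-1}-2C')_+$. Hence $\limsup\mathcal X\le2C'$.

The rate $r$ in (\ref{r}) is therefore bounded. The minimum principle for $e^{t\sup|r|}P$ gives the lower bound on $P$. For large $t$ we have $|r|\le K_1$, where $K_1$ depends only on $C'$ and the coefficients. The function $\varrho=P/\overline P$ has mean one and solves (\ref{tr}) with source $(r-\overline{r\varrho})\varrho$, whose modulus is then at most $2K_1\varrho$. The preceding argument applies to $\varrho$. \qed
\end{proof}

\begin{theorem}[Existence of solutions]\label{th:ex}
For every $g\in\Uad$ the state system has a solution.
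\end{theorem}

\begin{proof}
In the nonlinear terms, replace $\theta$ by its projection on $I$, and replace $N,P,Z,D$ by their projections on $[0,2\mathcal X(0)e^{Kt}]$. Fix a bounded solenoidal velocity with trace $gq\nn$. On bounded time intervals, the scalar equations now form a semilinear parabolic system in $L^2(m)$ with Lipschitz nonlinearities. It has a unique solution, by linear theory and contraction. The boundary terms are controlled by
\begin{equation}\label{trace}
\|u\|_{L^2(\partial\Omega)}^2\le\eps\|\nabla u\|_2^2+C_\eps\|u\|_2^2 .
\end{equation}
For bounded velocities, (\ref{conv}) does not require $u$ to be bounded. The truncated source of each of $N,P,Z,D$ is nonnegative where that species is negative. The maximum principle thus gives $\theta\in I$, nonnegativity and (\ref{exp}), and the truncations are inactive.

Let $\mathbf u$ and $\widetilde{\mathbf u}$ be the vectors of scalars for two such velocities. The equation for each difference contains the extra term $\int_\Omega\widetilde u(\vv-\widetilde\vv)\cdot\nabla\eta$, with $\widetilde u$ bounded. The quadratic case of (\ref{conv}), (\ref{trace}) and Gronwall's lemma give
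\begin{equation}\label{stab}
\sup_{[0,T]}\|\mathbf u-\widetilde{\mathbf u}\|_2^2+\int_0^T\|\nabla(\mathbf u-\widetilde{\mathbf u})\|_2^2\le C_T\int_0^T\|\vv-\widetilde\vv\|_2^2 ,
\end{equation}
with $C_T$ independent of the velocities.

Now approximate $\ww$ by the Galerkin method. By (\ref{stab}), the buoyancy is a bounded, causal and Lipschitz functional of the Galerkin coefficients. Picard iteration and the energy estimate give global approximate solutions. From here the classical construction applies; see \cite[Ch.~1, \S6]{Li} for $p=2$ and \cite[Ch.~2, \S5]{Li} for $p=3$. The lifting only shifts the argument of the monotone stress and adds smooth lower-order terms. A subsequence of the velocities converges strongly in $L^2(\Omega\times(0,T))$ for every $T$. By (\ref{stab}), the scalars and the force also converge strongly. The limit stress is identified by monotonicity, and (\ref{en}) follows by lower semicontinuity. \qed
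\end{proof}

\section{Homogenization by accelerated pumping}

The potential flow of the pump is $\HH=\nabla h$, where
\[
\Delta h=0\ \text{ in }\Omega,\qquad\partial_\nn h=q\ \text{ on }\partial\Omega .
\]
It does not satisfy the no-slip condition in general. We first show that the true flow can nevertheless be made to follow it.

\begin{lemma}\label{l:acc}
Let $\delta,\tau\in(0,1]$ and $S,M\ge1$. There are $g\in\Uad$ and intervals $I_j\subset[j\tau,(j+1)\tau]$, $j\ge0$, such that
\[
\int_{I_j}g\,dt=S,\qquad\int_{I_j}\|\vv-g\HH\|_2\,dt\le6\delta S
\]
for every solution of (\ref{flow}) with $\sup_t\|\FF\|_2\le M$ and $\|\vv^0\|_2\le M$. If $\nu_{tur}>0$, then $g$ can be taken $\tau$-periodic, and the bound on $\vv^0$ is not needed.
\end{lemma}

\begin{proof}
\emph{Step 1: the energy inequality.} The difference between $\HH$ and a lifting is solenoidal with zero normal trace, so it lies in $L^2_\sigma$ \cite[Ch.~I, Thm.~1.4]{Te}. Adding a solenoidal test field to the lifting, we can arrange that $\|\BB-\HH\|_2\le\delta$. Since $\ww$ is orthogonal to gradients,
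\[
\Big|\int_\Omega\BB\cdot\ww\Big|=\Big|\int_\Omega(\BB-\HH)\cdot\ww\Big|\le\delta\|\ww\|_2 .
\]
Convexity of $\mathcal J$ gives
\begin{equation}\label{cvx}
\Xi(\vv):e(\ww)\ge\mathcal J(e(\vv))-\mathcal J(g\,e(\BB))\ge-\mathcal J(g\,e(\BB)).
\end{equation}
So, whenever (\ref{en}) holds from time $s$,
\begin{equation}\label{Y}
\|\ww(t)\|_2^2\le Y(t):=\|\ww(s)\|_2^2+\int_s^t\mathcal F\big(t',\|\ww(t')\|_2\big)\,dt',
\end{equation}
where
\[
\mathcal F(t,\rho)=2(\delta|g'|+M)\rho+C_B(g^2+g^3+g^2\rho+g\rho^2).
\]
The constant $C_B$ depends on $\BB$ and the viscosities, but not on $g$. Set $\beta=(M+2C_B)/\delta^2\ge1$.

\emph{Step 2: one stroke.} Suppose that $\Lambda\ge1$ and $Y(t_1)<(2\delta\Lambda)^2$. Let
\begin{equation}\label{stroke}
g=G-\Lambda,\qquad G(t)=\frac{\Lambda}{1-\beta\Lambda(t-t_1)},\qquad t_1\le t\le t_2,
\end{equation}
where $t_2$ is defined by $\int_{t_1}^{t_2}g=S$. This time exists because the singularity of $G$ is not integrable, and $t_2-t_1<1/(\beta\Lambda)$. Since $g'=G'=\beta G^2$ and $G\ge1$,
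\[
\mathcal F(t,2\delta G)\le(4\delta^2\beta+4M+8C_B)G^3=8\delta^2\beta G^3=\frac d{dt}(2\delta G)^2 .
\]
The function $\mathcal F$ increases with $\rho$. Hence the continuous function $Y-(2\delta G)^2$ is nonincreasing as long as it is negative, and so it remains negative. It follows that $\|\vv-g\HH\|_2\le\|\ww\|_2+\delta g\le3\delta G$, and
\[
\int_{t_1}^{t_2}\|\vv-g\HH\|_2\le3\delta\big(S+\Lambda(t_2-t_1)\big)\le6\delta S .
\]

\emph{Step 3: repetition.} On the first half of $[j\tau,(j+1)\tau]$ let $g=0$. At the midpoint $t_1$ start a stroke with $\Lambda=\Lambda_j\ge4/\tau$, and put $I_j=[t_1,t_2]$. The stroke lasts less than $\tau/4$. Afterwards let $g$ decrease linearly, reaching zero at $(j+1)\tau$. It remains to ensure that $Y(t_1)<(2\delta\Lambda_j)^2$.

If $\nu_{tur}=0$, take $s=0$. By (\ref{Y}) and Gronwall's lemma, $Y(t_1)$ is bounded in terms of $M$, $C_B$ and the control on $[0,t_1]$. We can therefore choose the $\Lambda_j$ successively.

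If $\nu_{tur}>0$, take $s=t_1$. While $g=0$, the energy equality and Korn's inequality give $\frac12\frac d{dt}\|\vv\|_2^2\le M\|\vv\|_2-c\|\vv\|_2^3$. By comparison,
\[
\|\vv(t_1)\|_2\le\sqrt{M/c}+2/(c\tau),
\]
whatever the velocity at time $j\tau$. One value of $\Lambda$ then serves for all $j$. \qed
\end{proof}

The next lemma uses $h$ as a weight. It needs no information about particle paths.

\begin{lemma}\label{l:wash}
Let $u$ solve (\ref{tr}) on $[t_1,t_2]$, with $t_2-t_1\le1$, $\cN(u;t_1,t_2)\le1$, $\mu\le M$ and $S=\int_{t_1}^{t_2}g\ge1$. Then
\[
\int_{t_1}^{t_2}g\int_\Omega(u-u_*)^2|\HH|^2\le C_0\Big(\sqrt S+\int_{t_1}^{t_2}\|\vv-g\HH\|_2\Big),
\]
where $C_0$ depends only on $\Omega,q,V,\kappa$ and $M$.
\end{lemma}

\begin{proof}
Put $z=u-u_*$, so that $|z|\le2$. Integrating (\ref{var}) gives
\[
\mu\int_{t_1}^{t_2}\|\nabla u\|_2^2+\int_{t_1}^{t_2}g\int_{\partial\Omega}|q|z^2\le C .
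\]
By the Cauchy--Schwarz inequality and the chamber equation,
\begin{equation}\label{small}
\mu\int_{t_1}^{t_2}\|\nabla u\|_2\le C,\qquad\int_{t_1}^{t_2}|u_*'|\le C\sqrt S .
\end{equation}
Let $\zeta=\max h-h\ge0$, so that $\nabla\zeta=-\HH$. Taking $\eta=2z\zeta$ in (\ref{weak}), we find
\begin{multline*}
\frac d{dt}\int_\Omega z^2\zeta+\int_\Omega z^2\,\vv\cdot\HH+2\mu\int_\Omega\zeta|\nabla u|^2+\int_{\partial\Omega}(g|q|+2\kappa q^-)z^2\zeta\\
=2\mu\int_\Omega z\nabla u\cdot\HH+2\int_\Omega(f-u_*')z\zeta+2\int_{\partial\Omega}bz\zeta .
\end{multline*}
Drop the last two terms on the left, which are nonnegative, and write $\vv=g\HH+(\vv-g\HH)$. This gives
\[
\frac d{dt}\int_\Omega z^2\zeta+g\int_\Omega z^2|\HH|^2\le C\big(1+\|\vv-g\HH\|_2+\mu\|\nabla u\|_2+|u_*'|\big).
\]
Integrate in time and use (\ref{small}). \qed
\end{proof}

\begin{theorem}[Homogenization by one pump]\label{th:mix}
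Let $\eps,t_0\in(0,1]$ and $M\ge1$. There is $g\in\Uad$ with the following property. Let $\vv$ be any solution of (\ref{flow}) with $\sup_t\|\FF\|_2\le M$ and $\|\vv^0\|_2\le M$. Then, for every $t\ge t_0$, every solution of (\ref{tr}) on $[t-t_0,t]$ with $1/M\le\mu\le M$ satisfies
\begin{equation}\label{mix}
\|u(t)-\overline u(t)\|_\infty\le\eps\,\cN(u;t-t_0,t).
\end{equation}
If $\nu_{tur}>0$, then $g$ can be taken periodic, and the bound on $\vv^0$ is not needed.
\end{theorem}

\begin{proof}
Normalize $\cN=1$, and put $\mathcal V=\|u-\overline u\|_2^2$. The function $u-\overline u$ solves (\ref{tr}) with source $f-\overline u'$, and $|\overline u'|\le C$. By Lemma~\ref{l:dg}, there is $\eta>0$ such that (\ref{mix}) holds as soon as $\mathcal V\le\eta$ on $[t-t_0/2,t]$. By (\ref{var}), $\mathcal V'\le C_1$. Neither $\eta$ nor $C_1$ depends on $g$.

The function $|\HH|^2$ is analytic in the connected set $\Omega$ and is not identically zero. Its zero set is therefore null. We can thus choose $a>0$, then $S$ and $\delta$, and then $\tau\le t_0/4$, so that
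\[
4\,|\{|\HH|\le a\}|\le\frac\eta4,\qquad \frac{C_0}{a^2}\big(S^{-1/2}+6\delta\big)\le\frac\eta4,\qquad 2C_1\tau\le\frac\eta2 .
\]
Let $g$ be the control of Lemma~\ref{l:acc}.

Fix $s\in[t-t_0/2,t]$. The interval $[s-2\tau,s]\subset[t-t_0,t]$ contains some $I_j$. By Lemmas~\ref{l:acc} and \ref{l:wash}, there is $s'\in I_j$ at which $\int_\Omega(u-u_*)^2|\HH|^2\le C_0(S^{-1/2}+6\delta)$. Splitting $\Omega$ according to whether $|\HH|\le a$, we obtain
\[
\mathcal V(s')\le\int_\Omega(u-u_*)^2(s')\le\eta/2 .
\]
Hence $\mathcal V(s)\le\eta/2+2C_1\tau\le\eta$. \qed
\end{proof}

\begin{remark}
If $f=b=0$, the maximum principle and (\ref{mix}) give
\[
\|u(t)-\overline u\|_\infty\le\eps^{\lfloor t/t_0\rfloor}\|u(0)-\overline u\|_\infty .
\]
Any exponential rate can thus be attained by an open-loop control. The flow rates are very large, however: the stroke (\ref{stroke}) ends at a rate of at least $\Lambda(e^{\beta S}-1)$. The theorem concerns what is possible, and we make no claim about efficiency.
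\end{remark}

We can now address the oxygen constraint of \cite{FMA}. The \emph{well-mixed model} is the system of ordinary differential equations
\[
\Theta'=\frac1{m(\Oh)}\int_{\partial\Omega}E(x,t,\Theta),\qquad \mathbf y'=\overline{\mathbf A(\cdot,t,\Theta,\mathbf y)},
\]
where $\mathbf A$ is the vector of sources (\ref{kin}), started from the means of the initial data. Its solution is global. Indeed, $\Theta$ stays in $I$, and the first four species stay nonnegative and obey the nitrogen balance.

\begin{corollary}[Feasibility of the oxygen constraint]
Let $0<t_0<T$ and $\eps>0$. There is $g\in\Uad$ such that, for every solution, the six scalars are within $\eps$ of the well-mixed model on $\Oh\times[t_0,T]$.

Suppose also that the values of $O^0$, and of the well-mixed oxygen on $[0,T]$, lie in a compact subset of $(O_{min},O_{max})$. Then $g$ can be chosen so that $O_{min}<O<O_{max}$ on all of $\Oh\times[0,T]$.
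\end{corollary}

\begin{proof}
By (\ref{max}) and (\ref{exp}), the scalars and their sources are bounded on $[0,T]$ independently of $g$. Apply Theorem~\ref{th:mix} with a small accuracy $\eps'$ and a small time $t_0'\le t_0$. The means of the scalars solve the well-mixed model with an error that is at most $C$ before $t_0'$ and at most $C\eps'$ afterwards. By Gronwall's lemma and (\ref{mix}), the scalars are within $C(\eps'+t_0')$ of that model on $[t_0',T]$. On $[0,t_0']$, (\ref{max}) applied to $\pm O$ shows that the extreme values of $O$ move outwards by at most $Ct_0'$. \qed
\end{proof}

\section{Mathematical analysis of the optimal control problem}

Write $\langle a\rangle_t=t^{-1}\int_0^ta$ for time averages. We first show that, under any control, a scarce algal population leaves almost all the nitrogen dissolved and evenly distributed.

\begin{lemma}\label{l:av}
There is $C$, independent of $g$ and $\vv$, such that every solution satisfies, as $t\to\infty$,
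\[
\big\langle\|N-W_\infty\|_1+\|Z\|_1\big\rangle_t\le C\langle\overline P\rangle_t^{1/2}+o(1).
\]
\end{lemma}

\begin{proof}
Put $\mathcal V=\|N-\overline N\|_2^2$. The Poincar\'e--Friedrichs inequality gives
\[
\mathcal V\le\int_\Omega(N-N_*)^2\le C\Big(\|\nabla N\|_2^2+\int_{\partial\Omega}q^-(N-N_*)^2\Big).
\]
We combine this with (\ref{var}), using $\kappa>0$. Together with the mass balances and Lemma~\ref{l:bd}, we obtain for large $t$
\[
\overline Z'\le C\overline P-c\overline Z,\qquad\overline D'\le C(\overline P+\overline Z)-c\overline D,\qquad\mathcal V'\le C(\overline P+\overline D)-c\mathcal V .
\]
Averaging these inequalities in turn gives $\langle\overline Z+\overline D+\mathcal V\rangle_t\le C\langle\overline P\rangle_t+o(1)$. Moreover, $\overline N=W-C_{nc}(\overline P+\overline Z+\overline D)$ and $W\to W_\infty$. The claim follows from the Cauchy--Schwarz inequality and the bound $\overline P\le W_0/C_{nc}$. \qed
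\end{proof}

\begin{theorem}[The threshold for eradication]\label{th:main}
Under the hypotheses of Section~2 the following statements hold.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is $g\in\Uad$ such that every solution satisfies
\[
\lambda\le\cR^+(W_\infty)+\eps\le\cR^+(W_0)+\eps .
\]
This control depends on the initial data only through $W_0$ and $\|\vv^0\|_2$. If $\nu_{tur}>0$, it can be taken periodic and independent of $\vv^0$.
\item[(b)] For every control, every solution satisfies $\lambda\ge\min\{\cR^-(W_\infty),0\}$. If $\cR^-(W_\infty)>0$, then
\[
\liminf_{t\to\infty}\langle\overline P\rangle_t\ge c\,\cR^-(W_\infty)^2,
\]
where $c>0$ does not depend on the control or on the velocity.
\item[(c)] If nitrogen is conserved and $L$ does not depend on $\theta$, then
\[
\inf_{g\in\Uad}J(g)=\min\{\cR(W_0),0\}.
\]
In this case, if $\cR(W_0)<0$, some control makes $\|P(t)\|_\infty$ decay exponentially for every solution. If $\cR(W_0)>0$, the long-run mean biomass has a positive lower bound common to all controls.
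\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\theta\in I$, the buoyancy is bounded independently of $g$. Take the control of Theorem~\ref{th:mix}, with $t_0=1$ and accuracy $\eps'$. By Lemma~\ref{l:bd}, the functions $N$ and $\varrho=P/\overline P$ and their sources are bounded for large $t$ by a constant that does not depend on $g$. Hence, for large $t$,
\[
\varrho\le1+C\eps',\qquad N\le\overline N+C\eps'\le W_\infty+(C+1)\eps' .
\]
The mass balance for $P$ and (\ref{r}) now give
\[
(\log\overline P)'=\overline{r\varrho}\le\phi(W_\infty)\overline{L^+}(t)-K_r-K_{mf}+C\eps' .
\]
Average in time, and choose $\eps'$ so that $C\eps'\le\eps$.

(b) By Lemma~\ref{l:bd} we may take $\Phi=-\log$ in (\ref{conv}). This yields $(\overline{\log P})'\ge\overline r$. From (\ref{r}),
\begin{equation}\label{rlow}
r\ge L^-\phi(W_\infty)-K_r-K_{mf}-C\big(|N-W_\infty|+Z\big).
\end{equation}
Jensen's inequality and Lemma~\ref{l:av} therefore give
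\begin{equation}\label{low}
\frac1t\log\overline P(t)\ge\frac1t\,\overline{\log P}(t)\ge\cR^-(W_\infty)-C\langle\overline P\rangle_t^{1/2}-o(1).
\end{equation}
If $\lambda<0$, then $\langle\overline P\rangle_t\to0$, and so $\lambda\ge\cR^-(W_\infty)$. This proves the first assertion. The second follows because the upper limit of the left side of (\ref{low}) is at most zero.

(c) Here $W_\infty=W_0$ and $\cR^+=\cR^-$. Combine (a), (b), Theorem~\ref{th:ex} and the inequality $\lambda\le0$. The decay is uniform in space because $P\le M_1\overline P$ for large $t$. \qed
\end{proof}

\begin{remark}\label{rem:any}
The optimal value in (c) does not depend on the position or size of the collector and injector, the viscosities, the diffusivities or the stratification. Lemma~\ref{l:av} and part (b) use neither the momentum equation nor the condition $g(0)=0$. They remain valid under any additional incompressible stirring. When $\cR(W_0)=0$, the value of $(\mathcal P)$ is zero, and we do not decide whether slower extinction can be forced.
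\end{remark}

\section{Comparison with constant operating regimes}

We finally show that steady pumping cannot replace the control of Theorem~\ref{th:main}. Like the numerical tests of \cite{FMA}, our example is planar. It uses the eddy that forms between two opposite streams crossing a channel.

Let $x$ denote the downward coordinate and $y$ the horizontal one, and put $Q_\rho=(-\rho,\rho)\times(-1,1)$. Fix a nonnegative $\omega_0\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. For a large integer $R$ set
\[
s=R^{-4},\qquad\psi_0(x)=-\omega_0(x/R)\big(\tfrac12x^2+sx^4\big)\le0 .
\]
Note that $|\psi_0''|\le C$, uniformly in $R$. Let $\Omega$ be a smooth, bounded, simply connected domain with
\begin{equation}\label{dom}
Q_{2R}\subset\Omega\subset\{x>-3R,\ |y|<1\}.
\end{equation}
The field $\BB_0=\nabla^\perp\psi_0=(0,\psi_0')$ is normal to $\partial\Omega$. We define the normalized profile $q$ and the number $\alpha>0$ by $\BB_0=\alpha q\nn$ on $\partial\Omega$. The collector and the injector each consist of several arcs.

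Put $\cE\psi=(\psi_{xx}-\psi_{yy},2\psi_{xy})$, so that $|\cE\psi|^2=2|e(\nabla^\perp\psi)|^2$. Let $\psi$ be the minimizer of $\int_\Omega|\cE\psi|^3$ in $\psi_0+W^{2,3}_0(\Omega)$. It exists and is unique, by Korn's inequality and strict convexity.

\begin{lemma}\label{l:eddy}
If $R$ is large enough, then for every domain satisfying (\ref{dom}) we have $\psi(0,0)>0$ and $\psi(\pm1,y)<0$ for $|y|\le1$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $R$ or $\Omega$. With $\mathbf a(\xi)=|\xi|\xi$, the minimizer satisfies $\int\mathbf a(\cE\psi)\cdot\cE\eta=0$ for all $\eta\in W_0^{2,3}(\Omega)$.

The shear flow with stream function $-x^2/2$ has the constant strain $\xi_0=(-1,0)$, and $\mathbf a'(\xi_0)=\operatorname{diag}(2,1)$. The linearized equation is therefore $\varphi_{xxxx}+\varphi_{yyyy}=0$. One solution is $\varphi=(1-y^2)^2-x^4$. On $Q_R$ define
\[
\widetilde\psi=-\tfrac12x^2+s\varphi,\qquad z=\psi-\widetilde\psi .
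\]
Both $z$ and $\nabla z$ vanish on $y=\pm1$. Since $|\cE\varphi|\le C(1+x^2)$, we have $\frac12\le|\cE\widetilde\psi|\le2$ on $Q_R$ for large $R$. Taylor's formula gives, for $\eta\in W_0^{2,3}(Q_R)$,
\begin{equation}\label{lin}
\int\big(\mathbf a(\cE\psi)-\mathbf a(\cE\widetilde\psi)\big)\cdot\cE\eta=\int\mathbf k\cdot\cE\eta,\qquad|\mathbf k|\le Cs^2(1+x^4).
\end{equation}
The bounds on $\cE\widetilde\psi$ also imply
\begin{align*}
\big(\mathbf a(\cE\psi)-\mathbf a(\cE\widetilde\psi)\big)\cdot\cE z&\ge c\big(|\cE z|^2+|\cE z|^3\big),\\
\big|\mathbf a(\cE\psi)-\mathbf a(\cE\widetilde\psi)\big|&\le C\big(|\cE z|+|\cE z|^2\big).
\end{align*}

We now make an estimate of Saint-Venant type for $E_j=\int_{Q_j}(|\cE z|^2+|\cE z|^3)$. For $1\le j<R$, take $\eta=\omega(x)z$ in (\ref{lin}), where the cutoff $\omega$ is one for $|x|\le j$ and zero for $|x|\ge j+1$. On the two rectangles that form $Q_{j+1}\setminus Q_j$, the Korn and Poincar\'e inequalities give $\|z\|_{W^{2,i}}\le C\|\cE z\|_{L^i}$ for $i=2,3$. Hence
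\[
E_j\le C(E_{j+1}-E_j)+C\|\mathbf k\|_{L^2(Q_{j+1})}E_{j+1}^{1/2}.
\]
By Young's inequality, $E_j\le\vartheta E_{j+1}+Cs^4j^9$ for a fixed $\vartheta<1$. Comparison of $\psi$ with the competitor $\psi_0$ gives $E_R\le CR$. Iterating, we obtain
\[
E_1\le CR\,\vartheta^{R-1}+Cs^4\le Cs^4 .
\]
Thus $\|z\|_{L^\infty(Q_1)}\le C\|z\|_{H^2(Q_1)}\le Cs^2$. The lemma follows, since $\widetilde\psi(0,0)=s$ and $\widetilde\psi(\pm1,y)\le-\frac12$. \qed
\end{proof}

\begin{theorem}[Failure of steady pumping]
Let $W_0>0$. There are a planar reservoir, a profile $q$, viscosities $\nu,\nu_{tur}>0$, and isothermal nitrogen-conserving kinetics with $\cR(W_0)<0$, such that the following statements hold for all admissible initial concentrations with nitrogen stock $W_0$.
\begin{enumerate}
\item[(a)] For every constant rate $g\ge0$, system (\ref{flow}) has a steady solution. In every such steady flow, $\liminf_{t\to\infty}\langle\overline P\rangle_t>0$.
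\item[(b)] One periodic control makes $\|P(t)\|_\infty$ decay exponentially, for every $\vv^0\in L^2_\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $R$ as in Lemma~\ref{l:eddy}, and choose $\Omega$ in (\ref{dom}) so deep that $|\Omega|>6e^{3R}$. Let $E=0$ and $\theta\equiv\theta_{ref}$, so that $\FF=0$. Take $\nu=1$ and $\nu_{tur}\ge1$, and fix $V$, $\kappa$ and the diffusivities arbitrarily.

\emph{Step 1: steady flows.} Put $\sigma=g/\alpha$. Testing the steady equation with $\ww=\vv-\sigma\BB_0$ and using convexity as in (\ref{cvx}), we get
\[
\int_\Omega\mathcal J(e(\vv))\le\int_\Omega\mathcal J(\sigma e(\BB_0))+C\sigma\|\vv\|_2\|\ww\|_2 .
\]
The cubic term on the left dominates, so $\|\vv\|_{W^{1,3}}\le C\max\{1,\sigma\}$, with $C$ independent of $\sigma$ and $\nu_{tur}$. The same computation shows that the steady operator is coercive on $X$. It is also bounded and pseudomonotone, because the convective term is compact. Such operators are surjective \cite[Ch.~2, Thm.~2.7]{Li}, so steady flows exist.

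Let $\sigma\ge1$, and write $\UU=\vv/\sigma=\nabla^\perp\psi_\sigma$ with $\psi_\sigma\in\psi_0+W_0^{2,3}(\Omega)$. For $\boldsymbol\eta\in X$,
\[
2\nu_{tur}\int_\Omega|e(\UU)|e(\UU):e(\boldsymbol\eta)=-\frac2\sigma\int_\Omega e(\UU):e(\boldsymbol\eta)-\int_\Omega(\UU\cdot\nabla)\UU\cdot\boldsymbol\eta .
\]
The left side vanishes when $\UU$ is replaced by $\nabla^\perp\psi$. Taking $\boldsymbol\eta=\UU-\nabla^\perp\psi$ and using monotonicity, we obtain $\|\psi_\sigma-\psi\|_{W^{2,3}}^3\le C/\nu_{tur}$. Since $W^{2,3}(\Omega)\subset C^1(\overline\Omega)$, we can fix $\nu_{tur}$ so large that all these steady flows satisfy
\[
\psi_\sigma(0,0)\ge\tfrac12\psi(0,0)>0,\qquad\psi_\sigma\le0\ \text{ on }\partial Q_1 .
\]

\emph{Step 2: a weight.} For $\sigma\ge1$ let $\chi=(\psi_\sigma)_+$ in $Q_1$, extended by zero. It is Lipschitz and vanishes on $\partial\Omega$, and $\vv\cdot\nabla\chi=0$. Moreover, $\|\chi\|_2\ge c$ and $\|\nabla\chi\|_2\le C$, uniformly in $\sigma$. For $\sigma<1$ let $\chi$ be a fixed nonzero element of $C_c^\infty(Q_1)$.

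The velocity is bounded, so the species exist by the first part of the proof of Theorem~\ref{th:ex}. Following \cite{BTY}, we test the equation for $P$ with $\chi^2/P$:
\[
\frac d{dt}\int_\Omega\chi^2\log P=\int_\Omega r\chi^2+\mu\int_\Omega\chi^2|\nabla\log P|^2-\int_\Omega(2\mu\nabla\chi+\chi\vv)\cdot\chi\nabla\log P .
\]
If $\sigma\ge1$, the term containing $\vv$ integrates to zero. If $\sigma<1$, then $\|\vv\|_2\le C$. In both cases, completing the square gives
\begin{equation}\label{wlog}
\frac d{dt}\int_\Omega\chi^2\log P\ge\int_\Omega(r-C_*)\chi^2,
\end{equation}
where $C_*$ does not depend on $g$, on the steady flow or on the kinetics.

\emph{Step 3: the kinetics.} Choose $\ell$ with $\ell(e^{-1}-\frac13)>C_*$. Take $C_{fz}+C_{fd}=1$ and
\[
L=\frac{\ell e^{-x}}{\phi(W_0)}\ \text{ in }\Omega,\qquad L_*=0,\qquad K_r+K_{mf}=\frac\ell3 .
\]
Then $\cR(W_0)\le\ell\,(2e^{3R}/|\Omega|-\frac13)<0$, and (b) follows from Theorem~\ref{th:main}.

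To prove (a), suppose that $\langle\overline P\rangle_{t_j}\to0$ along a sequence $t_j\to\infty$. We have $e^{-x}\ge e^{-1}$ on $Q_1$. By (\ref{rlow}), (\ref{wlog}), Lemma~\ref{l:av} and Remark~\ref{rem:any},
\[
\liminf_{j\to\infty}\frac1{t_j}\int_\Omega\chi^2\log P(t_j)\ge\Big(\ell\big(e^{-1}-\tfrac13\big)-C_*\Big)\int_\Omega\chi^2>0 .
\]
This contradicts the upper bound on $P$ in Lemma~\ref{l:bd}. \qed
\end{proof}

\begin{remark}
Part (a) shows that no constant rate eradicates the bloom from all initial states. It makes no assertion about unsteady flows driven at a constant rate.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Sv} Sverdrup, H.U.: On conditions for the vernal blooming of phytoplankton. J. Cons. Int. Explor. Mer 18, 287--295 (1953)
\bibitem{HOW} Huisman, J., van Oostveen, P., Weissing, F.J.: Critical depth and critical turbulence: two different mechanisms for the development of phytoplankton blooms. Limnol. Oceanogr. 44, 1781--1787 (1999)
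\bibitem{VIBH} Visser, P.M., Ibelings, B.W., Bormans, M., Huisman, J.: Artificial mixing to control cyanobacterial blooms: a review. Aquat. Ecol. 50, 423--441 (2016)
\bibitem{Ne} Neto, M., Marquet, P., Freilich, M., Mart\'i, L., Sanchez-Pi, N.: Beyond the critical depth: the metabolic and physical drivers of phytoplankton persistence in a changing ocean. arXiv:2604.14759
\bibitem{FMA} Fern\'andez, F.J., Mart\'inez, A., Alvarez-V\'azquez, L.J.: An optimization problem related to water artificial recirculation for controlling eutrophication. arXiv:1902.00283
\bibitem{FAM} Fern\'andez, F.J., Alvarez-V\'azquez, L.J., Mart\'inez, A.: On existence and uniqueness of solution for a hydrodynamic problem related to water artificial circulation in a lake. arXiv:1902.00277
\bibitem{BHN} Berestycki, H., Hamel, F., Nadirashvili, N.: Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena. Commun. Math. Phys. 253, 451--480 (2005)
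\bibitem{TCMB} Tergolina, V.B., Calzavarini, E., Mompean, G., Berti, S.: Effects of large-scale advection and small-scale turbulent diffusion on vertical phytoplankton dynamics. arXiv:2109.11236
\bibitem{CKRZ} Constantin, P., Kiselev, A., Ryzhik, L., Zlato\v s, A.: Diffusion and mixing in fluid flow. Ann. of Math. 168, 643--674 (2008)
\bibitem{KSZ} Kiselev, A., Shterenberg, R., Zlato\v s, A.: Relaxation enhancement by time-periodic flows. Indiana Univ. Math. J. 57, 2137--2152 (2008)
\bibitem{KNRT} Koike, K., Nersesyan, V., Rissel, M., Tucsnak, M.: Relaxation enhancement by controlling incompressible fluid flows. arXiv:2506.22233
\bibitem{HLZ} Huang, F., Liu, Z., Zhuo, Y.: Global controllability of the Navier--Stokes equations with no-slip walls. arXiv:2612.21185
\bibitem{LLWZ} Liao, J., L\"u, Q., Wang, Y., Zhang, P.: Small time global controllability of Navier--Stokes equations. arXiv:2612.24492
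\bibitem{Co} Coron, J.-M.: On the controllability of 2-D incompressible perfect fluids. J. Math. Pures Appl. 75, 155--188 (1996)
\bibitem{VY} Vasseur, A.F., Yang, J.: Layer separation of the 3D incompressible Navier--Stokes equation in a bounded domain. arXiv:2303.05236
\bibitem{BTY} Birch, D.A., Tsang, Y.-K., Young, W.R.: Bounding biomass in the Fisher equation. Phys. Rev. E 75, 066304 (2007)
\bibitem{Da} Danckwerts, P.V.: Continuous flow systems. Distribution of residence times. Chem. Eng. Sci. 2, 1--13 (1953)
\bibitem{Li} Lions, J.-L.: Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires. Dunod, Paris (1969)
\bibitem{Te} Temam, R.: Navier--Stokes Equations: Theory and Numerical Analysis. North-Holland, Amsterdam (1977)
\end{thebibliography}

\end{document}
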